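\documentclass[onecolumn]{autart}

\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\sign}{\textup{sign}}
\newcommand{\Rr}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{The critical pressure gain for a class of underactuated mechanical systems with Coulomb friction and slow actuation:\\ Application to earthquake prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frictional instability can be stopped by lowering the fluid pressure as slip accumulates, but the pressure change reaches the interface with a lag. This paper determines how much drawdown per unit slip is then required. The plants are finite-dimensional linear viscoelastic systems with Coulomb friction and prescribed bounds on inertia, viscosity, friction coefficient, weakening rates and effective normal stress. They have one input, which acts through a lag with nondecreasing step response, such as a dead time or a diffusion process. The critical gain of this class is the value above which a scalar characteristic function has no nonnegative real root. Unstable complex roots play no role, and neither do the stiffness matrix and the number of degrees of freedom. Above the critical gain, a first-order filter of the total slip rate unloads every plant of the class from rest at arbitrarily low velocities, without compensating the lag. Below it, there is a plant on which every input obeying the drawdown limit causes either no slip or a slip rate of fixed size. An example shows that the slip-rate estimate fails when each well measures only its own element. Finally, the critical gain is evaluated for several actuator models, and a first-order model of slow diffusion is found to underestimate it by an exponentially large factor.
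\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When friction weakens with slip or slip rate, a loaded interface can release its elastic energy abruptly. Fluid pressure modifies the frictional strength, so it can serve as a control input against this instability. The idea was developed for seismic faults in \cite{Stefanou2019,StefanouTz2022,GTSP2022}, and it has a natural counterpart in dilatant hardening \cite{RudnickiChen}. Two obstacles arise in practice. There are far fewer wells than degrees of freedom, and the pressure travels much more slowly than the instability grows.

The work closest to the present one is that of Guti\'errez-Oribio, Stefanou and Plestan \cite{GSP}, which addresses both obstacles. Their feedback lowers the pressure in proportion to sums of accumulated slips and of absolute slip rates. These quantities are nonnegative, and this restores passivity in spite of the underactuation. The lag is modelled by a known first-order system and is inverted, using the acceleration of the plant. The conclusions concern the asymptotic behaviour of bounded solutions. Related designs treat boundary control of the heat equation \cite{GOSP} and seismicity rates in a diffusive reservoir \cite{GS2024}. Delayed feedback on the normal load of one block was studied in \cite{Elmer}, where all characteristic roots are placed in the left half-plane. Spectral and Lyapunov--Krasovskii conditions for equilibria of complementarity systems with delay are given in \cite{Biemond}.

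These works suggest a question that does not seem to have been asked: \emph{what is the least drawdown per unit slip with which any controller can release the stored energy slowly through a given lag?} We answer it, in the worst case, for the class of plants specified in Section \ref{sec:plant}. Let $m$ and $\mu_{min}$ be lower bounds on the inertia and the friction coefficient. Let $l_\delta$ and $l_v$ bound the loss of strength with slip and slip rate over the admitted range of effective stress. Let $G$ be the transfer function of an actuator with nondecreasing step response. The answer is
\begin{equation}
  \lambda^*=\max_{s\in[0,\infty)}\frac{l_\delta+l_v s-m s^2}{\mu_{min}\,G(s)} .
  \label{eq:crit}
\end{equation}
Above $\lambda^*$, leaky integral action on one measured signal is enough. Below $\lambda^*$, no input that respects the drawdown limit works for the whole class, whether it is generated by a nonlinear, predictive or even noncausal law. In comparison with \cite{GSP}, the actuator may be uncertain and infinite-dimensional, the slip rate is bounded at all times, and the gain condition has a converse. In exchange, the weakening bounds are assumed along the whole slip path and not only relative to the initial state.

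Formula \eqref{eq:crit} involves only real values of $s$. The reason is that friction stops a slip event when the velocity returns to zero, so the feedback only has to make the sliding dynamics oscillatory. Real-root tests are classical in the oscillation theory of linear delay equations \cite{GyoriLadas}, and the exponential weight in our converse is borrowed from there. Real exponential modes are also known to certify instability of frictional contacts \cite{Pinto}. The main new step is the opposite implication for coupled nonlinear stick-slip dynamics: the absence of real roots gives a uniform estimate. Its proof also uses the nonnegativity observation of \cite{GSP} and a passage from integral bounds to exponential decay in the manner of Datko \cite{Datko}.

The paper is organized as follows. Section \ref{sec:pre} fixes the notation. Section \ref{sec:real} proves the scalar theorem on which the design rests. The plant, the objectives and the assumptions are described in Section \ref{sec:plant}. Section \ref{sec:design} contains the design and the proof of its optimality. Consequences for seismic faults are drawn in Section \ref{sec:quake}, and Section \ref{sec:concl} concludes.

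\section{Preliminaries}
\label{sec:pre}

The Euclidean norm is $\norm{\cdot}$, and $\abs{v}$ is the vector with entries $\abs{v_i}$. We write $x_+=\max\{x,0\}$ and $\sign(0)=[-1,1]$. Inequalities between symmetric matrices refer to quadratic forms. Convolution is $(\gamma*w)(t)=\int_0^t\gamma(t-\theta)w(\theta)\,d\theta$.

\begin{defn}
A \emph{monotone step response} is a nondecreasing, right-continuous function $\gamma:\Rr\to[0,1]$ that vanishes on $(-\infty,0)$ and is not identically zero. Its transfer function is $G(s)=\int e^{-s\theta}\,d\gamma(\theta)$.
\end{defn}

Integrals against $d\gamma$ are taken over $[0,\infty)$. For real $s\geq0$, the function $G$ is continuous and $0<G(s)\leq1$. If $\ell$ is locally Lipschitz and vanishes on $(-\infty,0]$, Fubini's theorem gives
\begin{equation}
  (\gamma*\dot\ell)(t)=\int \ell(t-\theta)\,d\gamma(\theta).
  \label{eq:fubini}
\end{equation}
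Slips and pressures will vanish at $t=0$ and are extended by zero to $t<0$.

\section{A Real-axis Substitute for Passivity}
\label{sec:real}

The next theorem is the key tool of the paper. It concerns an energy balance in which $w$ is a speed and $\ell$ is the distance travelled. Weakening supplies energy immediately, whereas the brake acts through $\gamma$.

\begin{thm}
Let $m>0$, let $l_\delta,l_v,k\geq0$, and let $\gamma$ be a monotone step response such that
\begin{equation}
  \chi(s):=ms^2-l_vs-l_\delta+kG(s)>0\quad\text{for all real } s\geq0 .
  \label{eq:chi}
\end{equation}
Then there is a constant $C_0$, depending only on these data, with the following property. Let $B\geq0$, let $w:[0,T]\to[0,\infty)$ be continuous, and put $\ell(t)=\int_0^t w$. If
\begin{equation}
  \frac m2 w(t)^2\leq B^2+B\ell(t)+\int_0^t w\,\big[\,l_\delta\ell+l_vw-k\,\gamma*w\,\big]\,d\theta
  \label{eq:scalar}
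\end{equation}
on $[0,T]$, then $\ell+w\leq C_0B$ on $[0,T]$.
\label{th:scalar}
\end{thm}

\begin{pf}
By homogeneity we may take $B=1$; the case $B=0$ follows by letting $B\downarrow0$. Since $\chi$ is continuous and tends to infinity, $\eta=\inf_{s\geq0}\chi(s)$ is positive. Call $s>0$ \emph{admissible} if there is $R>0$ such that every solution of \eqref{eq:scalar}, on every interval $[0,T]$, satisfies $w\leq s(\ell+R)$.

Admissible numbers exist. Indeed, let $\bar w(t)=\max_{[0,t]}w$. Dropping the term in $k$ gives
\begin{equation*}
  \frac m2\bar w^2\leq1+\ell+\frac{l_\delta}2\ell^2+l_v\bar w\ell
  \leq1+\ell+\Big(\frac{l_\delta}2+\frac{l_v^2}m\Big)\ell^2+\frac m4\bar w^2 ,
\end{equation*}
so $\bar w$ is at most a constant times $\ell+1$.

Now let $s$ be admissible, with constant $R$. The logarithmic derivative of $\ell+R$ is at most $s$ almost everywhere on $(-\infty,T]$. Hence $\ell(t-\theta)\geq e^{-s\theta}\ell(t)-R$ for all $\theta\geq0$, and \eqref{eq:fubini} yields $\gamma*w\geq G(s)\ell-R$. The bracket in \eqref{eq:scalar} is therefore at most
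\begin{equation*}
  \big(l_\delta+l_vs-kG(s)\big)\ell+(l_vs+k)R\leq(ms^2-\eta)\ell+(l_vs+k)R .
\end{equation*}
Integrate against $w\,d\theta=d\ell$ and set $R_1=1+(l_vs+k)R$. This gives
\begin{equation}
  mw^2\leq2+2R_1\ell+(ms^2-\eta)\ell^2
  \leq2+\frac{2R_1^2}{\eta}+\Big(ms^2-\frac\eta2\Big)\ell^2 .
  \label{eq:boot}
\end{equation}
If $ms^2>\eta/2$, it follows that $\sqrt{s^2-\eta/(2m)}$ is admissible too. Each repetition lowers $s^2$ by the same amount, so finitely many repetitions produce an admissible $s$ with $ms^2\leq\eta/2$. For this $s$, the first inequality in \eqref{eq:boot} gives $mw^2+\frac\eta2\ell^2\leq2+2R_1\ell$. This bounds $\ell$ and $w$ independently of the solution and of $T$. \hfill$\blacksquare$
\end{pf}

\begin{rem}
Condition \eqref{eq:chi} is much weaker than linear stability. For $G(s)=c_h/(s+c_h)$ and $l_\delta>0$, the coefficient of $s$ in the cubic $(s+c_h)\chi(s)$ is $-(l_\delta+l_vc_h)<0$. This cubic is not Hurwitz for any gain. Yet \eqref{eq:chi} holds for all large $k$, for this and every other monotone step response.
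\label{rem:hurwitz}
\end{rem}

\section{Underactuated Frictional System with Slow Actuation}
\label{sec:plant}

We use the mechanical model of \cite{GSP}, with the contact areas absorbed into the friction coefficients:
\begin{equation}
\begin{gathered}
  \dot\delta=\abs v,\qquad \dot u=v,\qquad M\dot v=-Ku-Hv-F,\\
  F_i\in S_i\,\sign(v_i),\qquad S_i=\mu_i(\delta_i,\abs{v_i},t)\,(\sigma_i-p_i),\qquad i=1,\dots,n .
\end{gathered}
\label{eq:plant}
\end{equation}
Here $u$ is the displacement, $v$ the slip rate and $\delta$ the accumulated slip, with $\delta(0)=0$. Element $i$ has strength $S_i$, initial effective normal stress $\sigma_i>0$ and pressure change $p_i$. The model requires $p_i\leq\sigma_i$, which means that the interface stays closed. A \emph{solution} is a locally Lipschitz trajectory that respects this requirement and satisfies \eqref{eq:plant} almost everywhere. Uniqueness is never used.

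\subsection{Actuation and Measurement}

There is one input, the well pressure $p_\infty$, which is locally Lipschitz with $p_\infty(0)=0$. It reaches element $i$ through a step response $\gamma_i$:
\begin{equation}
  p_i(t)=(\gamma_i*\dot p_\infty)(t)=\int p_\infty(t-\theta)\,d\gamma_i(\theta),\qquad g_i:=\gamma_i(\infty).
  \label{eq:act}
\end{equation}
Several wells receiving the same command count as one. The first-order actuator $\dot p=c_h(p_\infty-p)$ of \cite{GSP} corresponds to $\gamma_i(t)=1-e^{-c_ht}$. Dead times also have monotone step responses. By the maximum principle, so does linear diffusion from a boundary with prescribed pressure. The measurement is the total slip rate, or equivalently the total slip:
\begin{equation*}
  y=\sum_{i=1}^n\abs{v_i},\qquad X=\sum_{i=1}^n\delta_i,\qquad \dot X=y .
\end{equation*}

\subsection{Control Objectives}

An input is said to have \emph{drawdown at most $\lambda$} along a solution if
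\begin{equation}
  p_\infty(t)\geq-\lambda X(t)\quad\text{for all }t\geq 0 .
  \label{eq:budget}
\end{equation}
There are three objectives:
\begin{enumerate}
  \item To bound the slip rate at all times by a multiple of the injection ramp, plus a decaying transient.
  \item To unload the system at arbitrarily low slip rates, keeping the effective stress in a prescribed range.
  \item To find the infimum of the drawdowns with which the second objective can be met.
\end{enumerate}

The class of plants is defined by a monotone step response $\gamma$, with transfer function $G$, and by constants $0<m\leq\bar m$, $0<\mu_{min}<\mu_{max}$, $h,\alpha,\bar\sigma>0$ and $\beta,L\geq0$. We call these the \emph{class data}. We set
\begin{equation*}
  l_\delta=\alpha\bar\sigma,\qquad l_v=\beta\bar\sigma,
\end{equation*}
and define $\lambda^*$ by \eqref{eq:crit}. Thus $0<\lambda^*<\infty$, and $\lambda>\lambda^*$ is equivalent to \eqref{eq:chi} with $k=\lambda\mu_{min}$.

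\begin{assum}\label{A1}
The matrices $M,K,H$ are symmetric, with $mI\leq M\leq\bar mI$, $K>0$ and $0\leq H\leq hI$.
\end{assum}

\begin{assum}\label{A2}
Each $\mu_i$ is continuous with values in $[\mu_{min},\mu_{max}]$. For $0\leq\delta'\leq\delta$, $0\leq t'\leq t$ and $w,w'\geq0$,
\begin{equation*}
  \mu_i(\delta',w',t')-\mu_i(\delta,w,t)\leq\alpha(\delta-\delta')+\beta w+Lw' .
\end{equation*}
\end{assum}

\begin{assum}\label{A3}
Each $\gamma_i$ is a monotone step response with $\gamma_i\geq\gamma$.
\end{assum}

\begin{assum}\label{A4}
The system starts in equilibrium: $v(0)=0$ and $\abs{(Ku(0))_i}\leq\mu_i(0,0,0)\sigma_i$ for all $i$. Moreover, with $\bar F_i=\sqrt{K_{ii}\,u(0)^TKu(0)}$, there is $P_->0$ such that
\begin{equation*}
  \bar F_i/\mu_{min}<\sigma_i+g_iP_-\leq\bar\sigma\quad\text{for all }i .
\end{equation*}
\end{assum}

\begin{rem}
The inequality in Assumption \ref{A2} holds if $\partial_\delta\mu_i\geq-\alpha$, $-\beta\leq\partial_w\mu_i\leq L$ and $\partial_t\mu_i\geq0$. This covers slip weakening, rate weakening and healing, including the exponential law simulated in \cite{GSP}. The total friction drop need not be small, and viscosity may be absent.
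\end{rem}

\begin{rem}
The second part of Assumption \ref{A4} says that the admitted stress range contains a pressure that locks the system. It holds for any given plant once $\bar\sigma$ is large enough. Assumption \ref{A4} is not needed for the first objective.
\end{rem}

\section{Control Design and the Critical Gain}
\label{sec:design}

\subsection{Bounding the Slip Rate}

Consider any input that obeys the one-sided rule
\begin{equation}
  \dot p_\infty\leq a-\lambda y\quad\text{almost everywhere},
  \label{eq:rule}
\end{equation}
where the constant $a\geq0$ is the injection ramp. Equality gives integral action on $y$ with reference $a/\lambda$. The size of the initial disturbance is measured by
\begin{equation*}
  B_0=\norm{v(0)}+\norm f,\qquad f_i=\big(\abs{(Ku(0))_i}-\mu_i(0,0,0)\sigma_i\big)_+ .
\end{equation*}

\begin{thm}
Let $\lambda>\lambda^*$. There are $C,\omega>0$, depending only on $\lambda$ and the class data, with the following property. Under Assumptions \ref{A1}--\ref{A3}, every solution of \eqref{eq:plant}, \eqref{eq:act}, \eqref{eq:rule} on $[0,T)$, $T\leq\infty$, along which $\sigma_i-p_i\leq\bar\sigma$ for all $i$, satisfies
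\begin{equation}
  \norm{v(t)}\leq C\big(e^{-\omega t}B_0+\sqrt n\,a\big),\qquad 0\leq t<T .
  \label{eq:iss}
\end{equation}
\label{th:iss}
\end{thm}

\begin{pf}
Put $w=\norm v$ and $k=\lambda\mu_{min}$, so that $w\leq y\leq\sqrt n\,w$. All times below lie in $[0,T)$.

\emph{Step 1: loss of strength.} Let $\tau\leq t$. By \eqref{eq:act},
\begin{equation*}
  p_i(t)-p_i(\tau)=\int_0^t\big[\gamma_i(t-\theta)-\gamma_i(\tau-\theta)\big]\dot p_\infty(\theta)\,d\theta .
\end{equation*}
The bracket is nonnegative, its integral is $\int_\tau^t\gamma_i\leq t-\tau$, and it is at least $\gamma(t-\theta)$ for $\theta>\tau$. Hence \eqref{eq:rule} gives
\begin{equation*}
  p_i(t)-p_i(\tau)\leq a(t-\tau)-\lambda\int_\tau^t\gamma(t-\theta)w(\theta)\,d\theta .
\end{equation*}
Writing $\mu_i(t)$ for the friction coefficient along the solution, we have
\begin{equation*}
  S_i(\tau)-S_i(t)=\big(\mu_i(\tau)-\mu_i(t)\big)\big(\sigma_i-p_i(\tau)\big)+\mu_i(t)\big(p_i(t)-p_i(\tau)\big).
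\end{equation*}
By Assumption \ref{A2}, the first product is at most $l_\delta\int_\tau^t\abs{v_i}+l_v\abs{v_i(t)}+\bar\sigma L\abs{v_i(\tau)}$. For almost all $\tau\leq t$, Coulomb's law gives $v_i(t)(F_i(\tau)-F_i(t))\leq\abs{v_i(t)}(S_i(\tau)-S_i(t))$. Sum over $i$, and use the Cauchy--Schwarz inequality and $w\leq y\leq\sqrt n\,w$. The result is
\begin{equation}
\begin{split}
  v(t)^T\big(F(\tau)-F(t)\big)\leq w(t)\Big[&\,l_\delta\int_\tau^tw+l_vw(t)-k\int_\tau^t\gamma(t-\theta)w(\theta)\,d\theta\\
  &+\bar\sigma Lw(\tau)+\mu_{max}\sqrt n\,a\,(t-\tau)\Big].
\end{split}
\label{eq:drop}
\end{equation}

\emph{Step 2: energy relative to a past configuration.} Let $\Delta=u(t)-u(\tau)$. The derivative of $\frac12v^TMv+\frac12\Delta^TK\Delta$ with respect to $t$ is $-v^THv+v^T(-Ku(\tau)-F)$. Since $K$ and $H$ are positive semidefinite,
\begin{equation}
  \frac m2w(t)^2\leq\frac{\bar m}2w(\tau)^2+\int_\tau^tv(\theta)^T\big(-Ku(\tau)-F(\theta)\big)\,d\theta .
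  \label{eq:energy0}
\end{equation}
For almost every $\tau$ we have $-Ku(\tau)=M\dot v(\tau)+Hv(\tau)+F(\tau)$. This eliminates the stiffness:
\begin{equation}
  \frac m2w(t)^2\leq\frac{\bar m}2w(\tau)^2+\Delta^T\big(M\dot v(\tau)+Hv(\tau)\big)+\int_\tau^tv(\theta)^T\big(F(\tau)-F(\theta)\big)\,d\theta .
  \label{eq:energy}
\end{equation}

\emph{Step 3: averaging over the past configuration.} Fix $t_0\geq1$, an integer $N\geq1$ and $t\in[t_0,t_0+N]$. Define
\begin{equation*}
  Q=Q(t_0)=\Big(\int_{t_0-1}^{t_0}w^2\Big)^{1/2},\quad A=(N+1)\sqrt n\,a,\quad B=Q+A,\quad \ell(t)=\int_{t_0}^tw .
\end{equation*}
For $\tau\in[t_0-1,t_0]$ we have $\int_\tau^{t_0}w\leq Q$ and $\norm\Delta\leq\ell(t)+Q$. We average \eqref{eq:energy} over these $\tau$ with the weight $\psi(\tau)=6(t_0-\tau)(\tau-t_0+1)$. This weight has integral one, vanishes at both ends, and satisfies $\psi\leq3/2$ and $\abs{\psi'}\leq6$.

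The first term on the right of \eqref{eq:energy} contributes at most $\frac34\bar mQ^2$. Since $\partial_\tau\Delta=-v(\tau)$, integration by parts gives
\begin{equation*}
\begin{split}
  \int\psi\,\Delta^T(M\dot v+Hv)\,d\tau
  &=\int\big(\psi\,v^TMv-\psi'\Delta^TMv+\psi\,\Delta^THv\big)\,d\tau\\
  &\leq\tfrac32\bar mQ^2+\big(6\bar m+\tfrac32h\big)Q\big(\ell(t)+Q\big).
\end{split}
\end{equation*}
Split the last integral in \eqref{eq:energy} at $t_0$ and apply \eqref{eq:drop}. The part over $[\tau,t_0]$ is at most
\begin{equation*}
  (l_\delta+l_v)Q^2+Q\big(\bar\sigma Lw(\tau)+\mu_{max}A\big).
\end{equation*}
The part over $[t_0,t]$ is at most $\big(l_\delta Q+\bar\sigma Lw(\tau)+\mu_{max}A\big)\ell(t)+W(t)$, where
\begin{equation*}
  W(t)=\int_{t_0}^tw(\theta)\Big[l_\delta\ell(\theta)+l_vw(\theta)-k\int_{t_0}^\theta\gamma(\theta-\theta')w(\theta')\,d\theta'\Big]d\theta .
\end{equation*}
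In both bounds we discarded the braking due to slip before $t_0$, which is nonpositive. Finally, $\int\psi w\leq\frac32Q$. Altogether,
\begin{equation*}
  \frac m2w(t)^2\leq(cB)^2+cB\,\ell(t)+W(t),
\end{equation*}
where $c$ depends only on the class data. Theorem \ref{th:scalar} now gives
\begin{equation}
  \ell(t)+w(t)\leq C_1\big(Q(t_0)+A\big),\qquad t\in[t_0,t_0+N],
  \label{eq:window}
\end{equation}
where $C_1=cC_0$ does not depend on $N$ or $t_0$.

\emph{Step 4: the initial interval.} Use \eqref{eq:energy0} with $\tau=0$, together with $\abs{(Ku(0))_i}\leq\mu_i(0,0,0)\sigma_i+f_i$. Step 1 applies with $\mu_i(0,0,0)\sigma_i$ in place of $S_i(\tau)$, and the term in $L$ is then absent. Thus \eqref{eq:scalar} holds on $[0,1]$, with $B$ a constant multiple of $B_0+\sqrt n\,a$. By Theorem \ref{th:scalar}, $w\leq C_2(B_0+\sqrt n\,a)$ on $[0,1]$, and $Q(1)$ obeys the same bound.

\emph{Step 5: contraction.} Fix an integer $N\geq\max\{1,4C_1^2\}$. If $t_0+N<T$, then \eqref{eq:window} gives $\int_{t_0}^{t_0+N}w^2\leq C_1^2(Q(t_0)+A)^2$. Hence some $t_1\in\{t_0+1,\dots,t_0+N\}$ satisfies $Q(t_1)\leq\frac12(Q(t_0)+A)$. Start from $t_0=1$ and repeat as long as $t_j+N<T$. This produces times $t_j\leq1+jN$ with $Q(t_j)\leq2^{-j}Q(1)+A$, and the intervals $[t_j,t_j+N]$ cover $[1,T)$. On the $j$-th interval $t\leq(j+2)N$, so \eqref{eq:window} yields
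\begin{equation*}
  w(t)\leq C_1\big(4\cdot2^{-t/N}Q(1)+2A\big).
\end{equation*}
Together with Step 4, this proves \eqref{eq:iss} with $\omega=(\ln2)/N$. \hfill$\blacksquare$
\end{pf}

\begin{rem}
The constants depend neither on $n$ nor on $K$, so the number of unstable modes is irrelevant. If $B_0=0$, the root-mean-square slip rate never exceeds $Ca$. Rule \eqref{eq:rule} with a larger gain implies the rule with a smaller one, so the same constants serve for all larger gains. Convergence to steady sliding is not claimed (see Remark \ref{rem:hurwitz}): the motion may consist of many small stick-slip events.
\end{rem}

\subsection{Slow Unloading via Leaky Integral Control}

Theorem \ref{th:iss} takes the range of the effective stress as a hypothesis. The following filter enforces it:
\begin{equation}
  \dot p_\infty=\varepsilon(P-p_\infty)-\lambda y,\qquad p_\infty(0)=0,\qquad 0<P<\min_i\sigma_i/g_i .
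  \label{eq:filter}
\end{equation}
Here $P$ is the target pressure and $\varepsilon>0$ sets the pace. Existence of closed-loop solutions is shown in Appendix \ref{app:exist}.

\begin{thm}
Let Assumptions \ref{A1}--\ref{A4} hold and let $\lambda>\lambda^*$. There is $\varepsilon_0>0$, depending on the plant, $\lambda$ and $P$, such that the following holds for $0<\varepsilon<\varepsilon_0$. Every maximal solution of \eqref{eq:plant}, \eqref{eq:act}, \eqref{eq:filter} is global, has drawdown at most $\lambda$, and satisfies for all $t\geq0$
\begin{equation}
  0<\sigma_i-p_i\leq\bar\sigma,\qquad
  \norm v\leq C\sqrt n\,(P+P_-)\varepsilon,\qquad
  \abs{\dot p_\infty}\leq(1+\lambda nC)(P+P_-)\varepsilon ,
  \label{eq:slow}
\end{equation}
with $C$ as in Theorem \ref{th:iss}. Moreover, the total slip is finite, $v\to0$, $p_\infty\to P$, and $u$ converges to a point $u_\infty$ with
\begin{equation}
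  \abs{(Ku_\infty)_i}\leq\mu_{max}(\sigma_i-g_iP)\quad\text{for all }i .
  \label{eq:final}
\end{equation}
\label{th:unload}
\end{thm}

\begin{pf}
The function $b=P-p_\infty$ satisfies $\dot b=-\varepsilon b+\lambda y$ and $b(0)>0$, so $b>0$. This gives \eqref{eq:budget}, as well as $p_i\leq g_iP$ and $S_i\geq S_0:=\mu_{min}\min_j(\sigma_j-g_jP)>0$. The energy $E=\frac12v^TMv+\frac12u^TKu$ therefore obeys
\begin{equation}
  \dot E\leq-S_0\,y .
  \label{eq:diss}
\end{equation}
Hence maximal solutions are global, and $\abs{(Ku)_i}\leq\sqrt{K_{ii}\,u^TKu}\leq\bar F_i$.

As long as $p_\infty\geq-P_-$, we have $\sigma_i-p_i\leq\sigma_i+g_iP_-\leq\bar\sigma$, and \eqref{eq:rule} holds with $a=(P+P_-)\varepsilon$. Since $B_0=0$, Theorem \ref{th:iss} gives \eqref{eq:slow} on that time interval. We show that the interval never ends.

Suppose that $p_\infty$ first reaches $-P_-$ at a time $T$, and write the last bound in \eqref{eq:slow} as $\abs{\dot p_\infty}\leq c\varepsilon$. Then $T\geq P_-/(c\varepsilon)>1$ for small $\varepsilon$. For $t\in[T-1,T]$,
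\begin{equation*}
  p_i(t)+g_iP_-=\int\big(p_\infty(t-\theta)-p_\infty(T)\big)\,d\gamma_i(\theta)
  \leq\int\min\{c\varepsilon(1+\theta),P+P_-\}\,d\gamma_i(\theta).
\end{equation*}
The last integral tends to zero with $\varepsilon$, by dominated convergence. By Assumption \ref{A4}, there is thus $\vartheta>0$, independent of $\varepsilon$ and of the solution, such that $S_i\geq\bar F_i+\vartheta$ on $[T-1,T]$ for small $\varepsilon$. On this interval the kinetic energy $V=\frac12v^TMv$ satisfies
\begin{equation*}
  \dot V\leq-\vartheta y\leq-\vartheta\sqrt{2V/\bar m},\qquad V(T-1)=O(\varepsilon^2).
\end{equation*}
For small $\varepsilon$ it follows that $v=0$ on $[T-\frac12,T]$. There $\dot p_\infty=\varepsilon b>0$, which contradicts the definition of $T$. This proves \eqref{eq:slow} for all times.

By \eqref{eq:diss}, $y$ is integrable. Hence $\delta$ and $u$ converge, $b\to0$, and $p_i\to g_iP$. Since $\dot v$ is bounded, $v\to0$. Integrating \eqref{eq:plant} over $[t,t+1]$ and letting $t\to\infty$ gives $\abs{(Ku_\infty)_i}\leq\limsup S_i$, which implies \eqref{eq:final}. \hfill$\blacksquare$
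\end{pf}

\begin{rem}
The target $P$ is limited only by the opening of the interface. If $\sigma_i/g_i$ does not depend on $i$, then \eqref{eq:final} shows that the remaining elastic energy can be made arbitrarily small.
\end{rem}

\subsection{Optimality of the Gain}

One might hope to reduce the drawdown by predicting the slip or by inverting the actuator. The next theorem excludes this. It places no restriction on how the input is generated.

\begin{thm}
Let $0\leq\lambda<\lambda^*$ and $n\geq1$. There exist a plant satisfying Assumptions \ref{A1}--\ref{A4} and a number $v_*>0$ with the following property. For every input and every corresponding solution on $[0,\infty)$ with drawdown at most $\lambda$, either $v\equiv0$ or $\norm v$ reaches $v_*$. Up to the first time at which $\norm v=v_*$, one has $\sigma_i-p_i\leq\bar\sigma$.
\label{th:converse}
\end{thm}

\begin{pf}
By \eqref{eq:crit} and continuity, there is $s>0$ with $l_\delta+l_vs-ms^2>\lambda\mu_{min}G(s)$. Choose $\sigma<\bar\sigma$ close to $\bar\sigma$. Then choose $\kappa\in(0,h]$ small and $\mu_0\in(\mu_{min},\mu_{max}]$ close to $\mu_{min}$, so that $\mu_0\sigma<\mu_{min}\bar\sigma$ and
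\begin{equation*}
  \zeta:=(\alpha\sigma-\kappa)+(\beta\sigma-\kappa)s-ms^2-\lambda\mu_0G(s)>0 .
\end{equation*}
Take $M=mI$, $K=H=\kappa I$, $\sigma_i=\sigma$, $\gamma_i=\gamma$ and
\begin{equation*}
  \mu_i=\max\{\mu_{min},\ \mu_0-\alpha\delta_i-\beta\abs{v_i}\},\qquad v(0)=0,\qquad -Ku(0)=[\mu_0\sigma,0,\dots,0]^T .
\end{equation*}
Then $\bar F_i=\mu_0\sigma$, and all four assumptions hold with $P_-=(\bar\sigma-\sigma)/\gamma(\infty)$. The elements $i\geq2$ are uncoupled and have zero energy, so they stay at rest.

Put $c_1=\abs{ms-\beta\sigma+\kappa}$. Choose first $d>0$ and then $v_*>0$ so small that
\begin{equation*}
  \kappa d<\mu_0\sigma,\quad \sigma+\lambda d\leq\bar\sigma,\quad \alpha d+\beta v_*\leq\mu_0-\mu_{min},\quad \frac{\zeta d^2}{4v_*}>mv_*+c_1d .
\end{equation*}
Let $x=\delta_1$, and let $T\leq\infty$ be the first time at which $\abs{v_1}=v_*$ or $x=d$. Up to time $T$ we have $\sigma-p_i\leq\sigma+\lambda d\leq\bar\sigma$, and the load $-\kappa u_1$ is positive. Thus $\dot v_1>0$ almost everywhere on $\{v_1<0\}$, so $v_1\geq0$ and $v_1=\dot x$. From $F_1\leq\mu_1(\sigma-p_1)$, \eqref{eq:act} and \eqref{eq:budget} we obtain
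\begin{equation}
  m\ddot x\geq(\alpha\sigma-\kappa)x+(\beta\sigma-\kappa)\dot x-\lambda\mu_0\int x(t-\theta)\,d\gamma(\theta).
  \label{eq:lower}
\end{equation}

Let $J(t)=\int_0^te^{s(t-\tau)}x(\tau)\,d\tau$, with $J=0$ for $t\leq0$. Since $x(0)=\dot x(0)=0$, the same weighted integral maps $\dot x$ to $x+sJ$ and $\ddot x$ to $\dot x+sx+s^2J$. It maps the last integral in \eqref{eq:lower} to $\int J(t-\theta)\,d\gamma(\theta)$, which is at most $G(s)J(t)$ because $J(t-\theta)\leq e^{-s\theta}J(t)$. Therefore, up to time $T$,
\begin{equation}
  \zeta J\leq m\dot x+(ms-\beta\sigma+\kappa)x\leq mv_*+c_1d .
  \label{eq:J}
\end{equation}
Suppose $v\not\equiv0$. Since $x$ is nondecreasing and not identically zero, $J(t)\to\infty$, so \eqref{eq:J} forces $T<\infty$. If $x(T)=d$, then $x\geq d/2$ on $[T-d/(2v_*),T]$. This gives $J(T)\geq d^2/(4v_*)$, contradicting \eqref{eq:J}. Hence $\norm{v(T)}=v_*$. \hfill$\blacksquare$
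\end{pf}

On this plant, the filter \eqref{eq:filter} cannot leave $v\equiv0$, since the first element is on the verge of slip and its pressure would become positive. The slip rate therefore reaches $v_*$ however small $\varepsilon$ is, although \eqref{eq:rule} holds with $a=(P+\lambda d)\varepsilon$ until then. So Theorems \ref{th:iss} and \ref{th:unload} both fail for every $\lambda<\lambda^*$. In summary, $\lambda^*$ is the infimum of the drawdowns with which every plant of the class can be unloaded arbitrarily slowly. The case $\lambda=\lambda^*$ is not decided here.

\begin{rem}
The obstruction does not rely on uncoupled elements. Replace $\kappa I$ by any $K>0$ having an eigenvector $\xi$ with eigenvalue $\kappa$ and entries $\xi_i\geq1$, and give every element the initial load $\mu_0\sigma$. While slips and slip rates are small, $x=\xi^T\delta\geq X$ satisfies \eqref{eq:lower} with $\lambda$ replaced by $\lambda\sum_i\xi_i$. The same dichotomy follows whenever $\zeta>0$ after this replacement.
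\label{rem:coupled}
\end{rem}

\subsection{Local Measurements}

In \cite{GSP}, each well responds to the slip of the elements it acts on. Theorem \ref{th:iss} does not extend to such local wiring, even with one well per element, because a rupture can outrun the brakes. The effect resembles string instability in vehicle chains \cite{Farnam}.

Consider a chain with $M=I$, $H=0$, $K=\textup{tridiag}(-1,2,-1)$, $\sigma_j=1$ and $\mu_j=5+3(1-\delta_j)_+$. Element $j$ has its own well with dead time $4$, so that $p_j(t)=p_{\infty,j}(t-4)$. Put $b_j=2^{j-1-n}$. The initial loads $-(Ku(0))_j$ are $8$ for $j=1$ and $8-b_j$ for $j\geq2$, and $v(0)=[2^{-n},0,\dots,0]^T$.

\begin{prop}
(i) If $p_{\infty,j}=0$ as long as $\delta_j=0$, then along every global solution some element slips by at least $1$.

(ii) There are $\lambda$ and $C'$, independent of $n$, such that for large $n$ the shared command $p_{\infty,j}=-\lambda X$ keeps $X\leq C'\sqrt n\,2^{-n}$ at all times.
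\end{prop}

\begin{pf}
(i) Suppose that all $\delta_j$ stay below $1$. The loads then exceed $8-\frac12-4>0$, so $v\geq0$ and $u-u(0)=\delta$. Let $t_1=0$, and let $t_{j+1}$ be the first time at which $\delta_j=b_{j+1}$. Before $t_{j+1}$, the elements beyond $j$ have loads strictly below their strength and remain at rest. Hence $p_j=0$ up to time $t_j+4$, and on $[t_j,t_j+4]$
\begin{equation*}
  \ddot\delta_1\geq\delta_1\quad(j=1),\qquad \ddot\delta_j\geq\delta_j+(\delta_{j-1}-b_j)\geq\delta_j\quad(j\geq2).
\end{equation*}
Thus $e^t(\dot\delta_j-\delta_j)$ is nondecreasing, and $\dot\delta_j\geq\delta_j$ on this interval.

We claim that $t_{j+1}\leq t_j+3$. For $j=1$ this follows from $\dot\delta_1\geq b_1$. For $j\geq2$, the induction hypothesis gives $[t_j,t_j+1]\subset[t_{j-1},t_{j-1}+4]$. So $\dot\delta_{j-1}\geq b_j$ on $[t_j,t_j+1]$, and $\delta_{j-1}\geq2b_j$ afterwards. Then $\ddot\delta_j\geq b_j$ on $[t_j+1,t_j+3]$, whence $\delta_j(t_j+3)\geq2b_j=b_{j+1}$. This proves the claim. In particular, $\delta_n$ reaches $b_{n+1}=1$, a contradiction.

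(ii) Take $\bar\sigma=2$. The class data do not depend on $n$, so fix $\lambda>\lambda^*$. As long as $\lambda X\leq1$, Theorem \ref{th:iss} applies with $a=0$ and $B_0=2^{-n}$, and gives $X\leq C\sqrt n\,2^{-n}/\omega$. For large $n$ this keeps $\lambda X<1$ at all times. \hfill$\blacksquare$
\end{pf}

\section{Consequences for Earthquake Control}
\label{sec:quake}

Consider a discretized fault with purely slip-weakening friction, so that $l_v=0$. Let $\omega_0=\sqrt{l_\delta/m}$ be the growth rate of the instability in the absence of stiffness. For an instantaneous actuator, $G\equiv1$, the critical gain is $\lambda_0=l_\delta/\mu_{min}$. This may be compared with the sufficient condition $\lambda_\delta>(l_\delta+1)/\mu_{min}$ of \cite{GSP}. For a general actuator, \eqref{eq:crit} becomes
\begin{equation*}
  \frac{\lambda^*}{\lambda_0}=\max_{0\leq z\leq1}\frac{1-z^2}{G(\omega_0z)} .
\end{equation*}
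Three cases are listed below. In the last one, the pressure is prescribed on the boundary of a half-space of diffusivity $D$, the fault lies at distance $r$, and $t_d=r^2/D$.

\begin{center}
\begin{tabular}{llll}
\hline
Actuator & $G(s)$ & $\rho$ & $\lambda^*/\lambda_0$ as $\rho\to\infty$\\
\hline
First-order lag & $1/(1+st_d)$ & $\omega_0t_d$ & $\sim 2\rho/(3\sqrt3)$\\
Dead time & $e^{-st_d}$ & $\omega_0t_d$ & $\sim 2e^{\rho-1}/\rho$\\
Diffusion & $e^{-\sqrt{st_d}}$ & $\sqrt{\omega_0t_d}$ & $\sim 4e^{\rho-1}/\rho$\\
\hline
\end{tabular}
\end{center}

The first row follows from $\max z(1-z^2)=2/(3\sqrt3)$. In the second and third rows, substitute $z=1-x/\rho$ and $\sqrt z=1-x/\rho$, respectively. The quantity to maximize is then at most $\nu xe^{\rho-x}/\rho$, with $\nu=2$ and $\nu=4$. This bound is largest at $x=1$, where it is asymptotically attained.

The choice of actuator model therefore matters greatly. Take $1/t_d=2.88\times10^{-7}$ [1/s], the actuator coefficient used in \cite{GSP}, and the illustrative value $\omega_0=1$ [1/s]. The first-order model gives $\lambda^*/\lambda_0\approx1.3\times10^6$. Half-space diffusion with the same $t_d$ gives $\rho\approx1863$ and $\lambda^*/\lambda_0>10^{800}$. By Theorem \ref{th:converse}, a more elaborate controller cannot lower these worst-case figures, and Remark \ref{rem:coupled} gives the same type of dependence on $G$ for coupled faults. Within the diffusion model, a drawdown of $\Lambda\lambda_0$, with $\Lambda$ large, serves the whole class only up to a distance
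\begin{equation*}
  r\sim\sqrt{D/\omega_0}\,\ln\Lambda .
\end{equation*}
The relevant length is the diffusion length over one growth time of the instability, however long the planned operation lasts.

\section{Conclusions}
\label{sec:concl}

For linear viscoelastic systems with Coulomb friction, bounded weakening and a monotone actuator, the worst-case drawdown needed for arbitrarily slow unloading is given by the real-axis formula \eqref{eq:crit}. Above this value, one input and one shared measurement suffice. The lag need not be compensated, and the sliding dynamics need not be linearly stable. Below it, no input works for the whole class. The threshold refers to the sum of the slips and to the class as a whole, so a particular fault may need less. Exact thresholds for a given stiffness matrix, and the effect of measurement noise, are not treated here.

\appendix

\section{Existence of Closed-loop Solutions}
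\label{app:exist}

In \eqref{eq:plant}, \eqref{eq:act}, \eqref{eq:filter}, replace $\sign(v_i)$ by $\tanh(jv_i)$, where $j$ is a positive integer. On any bounded time interval this is a retarded functional differential equation whose right-hand side is continuous and bounded on bounded sets. Such an equation has a local solution, which continues as long as it stays bounded \cite[Chapter 2]{Hale}. As in the proof of Theorem \ref{th:unload}, $p_\infty<P$, so $S_i>0$ and $E$ is nonincreasing. The state and its derivative are therefore bounded uniformly in $j$.

By the Arzel\`a--Ascoli theorem, a subsequence of states converges locally uniformly, and so do the corresponding $p_i$ and $S_i$. Along a further subsequence, $\tanh(jv_i)$ converges weakly-$*$ to a function with values in $[-1,1]$. This function equals the sign of the limiting $v_i$ wherever $v_i\neq0$. The limit is thus a global solution. The same argument continues any solution from a given history.

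\end{document}
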